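# A Dictionary-Based Demixing of Feedback and Low-Rank Confounding with Applications to Learning from Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a treatment effect can be learned from $n$ units observed for $T\le n$ rounds, when treatments react to earlier outcomes and outcomes are confounded by an unknown matrix of rank $r$. Existing fast rates require treatments that ignore past noise, or latent factors that are strong. We remove both requirements. Feedback appears as a component with triangular support in a known thin dictionary, and a convex program cancels it together with the low-rank part. For designs with enough exploration and $T$ at least nearly logarithmic in $n$, we show that the minimax error is of order $\sigma r\sqrt{\log(en/T)/(nT)}$, where $\sigma$ is the noise level. The parametric rate $1/\sqrt{nT}$ is unattainable even with i.i.d. Gaussian noise. For fixed $T$ the effect is not identifiable, but the ambiguity is exponentially small in $T$. The estimator runs in polynomial time, comes with finite-sample confidence intervals, and covers lagged outcomes as regressors.

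**Index Terms.** Low-rank, dictionary demixing, adaptive data collection, weak factors, minimax rates.

## I. Introduction

The data used to evaluate a decision are often produced by the rule that makes it. A retailer sets promotions after seeing last week's sales, and a physician adjusts a dose after seeing a response. Such rules may also use traits of a store or a patient that the analyst never sees. Treatments are then correlated with outcomes through two channels other than their effect: *feedback* and *latent confounding*. A standard model for the second channel is a low-rank matrix.

In this work we consider $n$ units over $T\le n$ rounds, with outcomes

$$M=L+\tau D+E\in\mathbb R^{n\times T}.\tag{1}$$

Here $D$ holds the observed treatments, $L$ is an unknown matrix of rank at most $r$, and $E$ is noise. Column $t$ of $D$ may depend in an unknown way on $L$ and on all earlier noise. We ask how well $\tau$ can be estimated from $(M,D)$ when nothing is assumed about $L$ beyond its rank.

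Our starting point is the dictionary-based robust PCA of Rambhatla, Li, Ren and Haupt [1], which separates a low-rank matrix from a component that is sparse in a known dictionary. Let $Q$ be the thin dictionary obtained by orthonormalizing the columns of $D$ in time order. The noise of round $t$ can influence only the atoms created after round $t$. So feedback contributes a dictionary component $QS$ whose coefficients $S$ are strictly lower triangular.

The two components cannot in general be recovered, but they can be cancelled. For a suitably reweighted residual $X$ of $Q^\top M$ and a tolerance $\eta$, we solve

$$\min_{A,\,S'}\ \|A\|_*\quad\text{s.t.}\quad \|I-A\|\le 3,\qquad \|(I-A)X-S'\|\le 6\eta,\tag{P}$$

over lower triangular $A$ and strictly lower triangular $S'$. The trace of $(I-A)X$ then measures the error in the current estimate of $\tau$.

### A. Background

Model (1) is known as regression with interactive fixed effects [3], and it underlies matrix completion methods for causal inference [4]. Feedback is a classical difficulty. Even with additive unit effects, it biases least squares by order $1/T$, however large $n$ is [5].

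Moon and Weidner [6] correct this bias for strong factors and $n\asymp T$. Farias, Li and Peng [7] allow general adaptive treatment patterns. They need every nonzero singular value of $L$ to lie well above the norm of the noise, and their guarantees for rectangular panels depend on $\min(n,T)$.

Without strong factors, least squares is known to converge at rate $T^{-1/2}$ [8]. Zhu [9] obtains $(nT)^{-1/2}$ for a Gaussian regressor that is independent of i.i.d. Gaussian noise. Armstrong, Weidner and Zeleneev [10] obtain $1/T$ for much more general regressors and noise. They too exclude feedback, and they leave lagged outcomes as an open question [10, footnote 7]. The recent semiparametric method of [11] assumes both strong factors and no feedback. To our knowledge, $T^{-1/2}$ has remained the best general rate when feedback and weak factors occur together.

For fixed $T$, past regressors can serve as instruments under additional rank conditions [12], [13]. Higgins [14] projects the model onto the span of the regressors, as our first step does. Chamberlain [15] shows, in a different model, that feedback can destroy identification when there are several unit effects.

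The decomposition in [1] extends that of Mardani, Mateos and Giannakis [2] to thin dictionaries. Its analysis constructs a least-norm certificate with prescribed behavior on the low-rank part and on the support of the coefficients. We take this decomposition and the certificate viewpoint from [1]. The construction there requires a positive angle between the two components, which fails in our setting, so a different certificate is needed.

### B. Our Contributions

**Estimation under feedback:** We give a polynomial-time estimator and a confidence interval that is valid for every policy and every $L$ of rank at most $r$. Under exploration, the error is $O(\sigma r\sqrt{\log(en/T)/(nT)})$ unless $T$ is very small. No incoherence, eigengap or bound on the size of $L$ is needed.

**The price of feedback:** We prove a matching lower bound, including the factor $r$ and the logarithm. A diverging logarithmic factor remains necessary when the noise is i.i.d. Gaussian with known variance. Thus the rate of [9] does not survive feedback. Logarithmic losses are known in adaptive regression with ill-conditioned designs [19]. Here the loss occurs although $D$ has i.i.d. Gaussian entries.

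**Short panels:** For fixed $r$ and large fixed $T$, the best error as $n\to\infty$ is $\sigma e^{-\Theta(T)}$. The bias of order $1/T$ can be made exponentially small, but it cannot be removed.

**A triangular certificate:** We show that a low-rank matrix is nearly annihilated by a triangular perturbation of the identity with logarithmic nuclear norm. This is related to forward orthogonal deviations [16] and to the log-determinant potential of sequential regression [17], [18]. The policy in our lower bounds is modeled on Kyle's informed trader [20], whose orders are hidden in a flow that looks like white noise.

Section II fixes the setting, Section III states the results, and Section IV proves them. Section V gives applications, and Section VI discusses limitations. The lemmata are proved in the Appendix.

*Notation.* We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms. The columns of $M,D,E$ are $m_t,d_t,e_t$. The symbols $c,C,n_0$ denote positive absolute constants.

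## II. Preliminaries

### A. The Adaptive Model

Fix $n\ge T\ge1$, $r\ge1$ and $\sigma>0$.

**Definition 1.** An *adaptive model* consists of $\tau\in\mathbb R$, random matrices $(L,D,E)$ and a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$ such that:

- $L$ is $\mathcal F_0$-measurable and has rank at most $r$;
- $d_t$ is $\mathcal F_{t-1}$-measurable;
- $e_t$ is $\mathcal F_t$-measurable, and $\mathbb E[\exp\langle\phi,e_t\rangle\mid\mathcal F_{t-1}]\le\exp(\sigma^2\|\phi\|^2/2)$ for all $\phi\in\mathbb R^n$.

Any randomization used to choose $d_t$ is included in $\mathcal F_{t-1}$. The noise may be heteroskedastic and dependent across units. The learner knows $r$ and $\sigma$ and observes $(M,D)$.

### B. Conditions on the Dictionary

Let $\rho_t$ be the norm of the component of $d_t$ orthogonal to $d_1,\dots,d_{t-1}$. Let $q_t$ be that component normalized, with $q_t=0$ if $\rho_t=0$. Put $Q=[q_1,\dots,q_T]$ and $R=Q^\top D$. Then $\|Q\|\le1$, and $R$ is upper triangular with diagonal $(\rho_t)$.

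The design enters our bounds through two observable numbers,

$$\lambda=\frac1T\sum_{t=1}^T\rho_t,\qquad b=\max_t\|d_t\|.$$

The first measures how much is new in an average round.

### C. Optimality of an Estimator

**Definition 2.** An adaptive model is *regular* if $\Pr(\lambda\ge\sqrt n/4,\ b\le4\sqrt n)\ge0.9$. The *minimax error* $\mathcal R$ is the infimum of the numbers $x$ for which some estimator satisfies $\Pr(|\hat\tau-\tau|>x)\le1/4$ in every regular model.

### D. Relevant Subspaces and Parameters

The product, in either order, of a lower triangular and a strictly lower triangular matrix is strictly lower triangular. In particular, it has trace zero.

Split $Q^\top E=S+\Xi$, where $S$ is strictly lower triangular and $\Xi$ is upper triangular. Then

$$Q^\top M=Q^\top L+\tau R+S+\Xi.\tag{2}$$

The entries $\Xi_{st}=\langle q_s,e_t\rangle$, $s\le t$, are conditionally centered and of size $\sigma$. The entries of $S$ can be of size $\sigma\sqrt n$.

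Fix an integer $1\le\ell\le T$. The *tilt* of $X\in\mathbb R^{T\times T}$ is

$$\mathcal T(X)_{st}=e^{-\ell(t-s)/T}X_{st}.$$

This is conjugation by a diagonal matrix of condition number at most $e^\ell$. So it preserves rank, trace and triangularity, and $\|\mathcal T(X)\|\le e^\ell\|X\|$.

For a confidence parameter $\alpha\in(0,1)$, define

$$w=\lceil T/\ell\rceil,\qquad u=\log(6\ell/\alpha),\qquad H=6\sigma\sqrt{n+u},$$

$$h=18\sigma\sqrt{w+u}+e^{-\ell}H,\qquad \varepsilon=\frac{\sigma\sqrt{2Tu}+138\,r\ell h}{\lambda T}.$$

Our exploration condition is the observable event

$$0<1200\,r\,b\sqrt\ell\le\lambda\sqrt T.\tag{3}$$

## III. Main Results

### A. Estimation under Feedback

**Algorithm 1.**

1. If (3) fails, return $0$.
2. Let $U\Sigma V^\top$ be the SVD of $D$ truncated to rank $2r+1$. Let $\tau_0$ be the middle eigenvalue of the symmetric part of $\Sigma^{-1}U^\top MV$. Set $\Delta_0=2H/\lambda$ and $j=0$.
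3. While $\Delta_j>3\varepsilon$:
   - Let $L_j$ be the rank-$r$ truncated SVD of $M-\tau_jD$, and set $X_j=\mathcal T\big(Q^\top(M-\tau_jD-L_j)\big)$.
   - Let $A_j$ solve (P) with $X=X_j$ and $\eta=\eta_j:=h+3b\sqrt w\,\Delta_j$.
   - Set $\tau_{j+1}=\tau_j+\operatorname{tr}((I-A_j)X_j)/(\lambda T)$ and $\Delta_{j+1}=\varepsilon+\Delta_j/2$, and increase $j$ by one.
4. Return $\hat\tau=\tau_j$.

**Theorem 1.** *Algorithm 1 solves $O(\log n)$ semidefinite programs of size polynomial in $T$. In every adaptive model, the following holds with probability at least $1-\alpha$. If (3) holds, then*

$$|\hat\tau-\tau|\le3\varepsilon\le\frac{C\sigma}{\lambda}\left(\sqrt{\frac{r^2\ell+u}{T}}+\frac{r\ell}{T}\Big(\sqrt u+e^{-\ell}\sqrt n\Big)\right).\tag{4}$$

Both (3) and $\varepsilon$ are computed from the data. Reporting $[\hat\tau-3\varepsilon,\hat\tau+3\varepsilon]$ when (3) holds, and $\mathbb R$ otherwise, therefore gives coverage $1-\alpha$ under every policy.

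The parameter $\ell$ trades noise against feedback bias. When $\lambda\asymp\sqrt n$, the bias term in (4) is of order $\sigma r\ell e^{-\ell}/T$, while the leading noise term grows only as $\sqrt\ell$.

### B. Limits Imposed by Feedback

Write $\ell_*=\log(en/T)$.

**Theorem 2.** *Let $n\ge n_0$ and $r\le T\le n$.*

*(a) We have*

$$\mathcal R\ge c\,\sigma r\sqrt{\frac{\min(\ell_*,\,T/r)}{nT}}.$$

*(b) There are two regular models with the same law of $(M,D)$ whose effects differ by $\sigma e^{-2T}/32$. In both, $L$ has rank at most one and the entries of $E$ are independent Gaussians.*

*(c) If $n\ge T^2$, then*

$$\mathcal R\ge c\,\sigma\,\frac{\min(\ell_*,T)^{1/4}}{\sqrt{nT}}.$$

*This remains true within the models where $L$ has rank at most one, $D$ has i.i.d. $\mathcal N(0,1)$ entries, and $E$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries.*

Together, the two theorems determine the minimax error.

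**Corollary 3.** *If $Cr^2\ell_*\log(e\ell_*)\le T\le n$, then*

$$c\,\sigma r\sqrt{\frac{\log(en/T)}{nT}}\ \le\ \mathcal R\ \le\ C\sigma r\sqrt{\frac{\log(en/T)}{nT}}.$$

*If $T\ge Cr^2$ is fixed, then $c\sigma e^{-2T}\le\mathcal R\le C\sigma e^{-cT/r^2}$ for all large $n$.*

*Remark.* The hard confounders act on outcomes mostly in early rounds and on treatments mostly in late rounds. Most of $Q^\top L$ then lies below the diagonal, where feedback can cancel it. The imbalance between early and late rounds can be polynomial in $n/T$, which is the source of the logarithm.

## IV. Proof of Main Results

### A. Proof of Theorem 1

We first construct the certificates.

**Lemma 4.** *Let $K\in\mathbb R^{T\times T}$ have rank at most $k$. Let $\eta>0$ and $p=k\log(1+\|K\|^2/\eta^2)$. There is a matrix $A$ such that*

*(C1) $A$ is lower triangular;*

*(C2) $\|I-A\|\le3$;*

*(C3) $\|(I-A)K\|\le3\eta$;*

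*(C4) $\|A\|_*\le p$.*

*There is also a lower triangular $B$ with $\|K(I-B)\|\le3\eta$ and $\|B\|_*\le p$.*

**Analysis of (P).** Suppose that $X=K+S_0+N$, where $K$ is as in Lemma 4, $S_0$ is strictly lower triangular, and $\|N\|\le\eta$. By (C1)–(C3), the pair $(A,(I-A)S_0)$ is feasible for (P). The feasible set is compact, so a minimizer $(\hat A,\hat S)$ exists, and $\|\hat A\|_*\le p$ by (C4).

Put $\Gamma=I-\hat A$. The constraints give

$$\Gamma K=(\hat S-\Gamma S_0)+F,\qquad F=(\Gamma X-\hat S)-\Gamma N,\qquad\|F\|\le9\eta.$$

The matrix $\hat S-\Gamma S_0$ is strictly lower triangular, so its product with $B$ has trace zero. Hence

$$\operatorname{tr}(\Gamma K)=\operatorname{tr}\big(\Gamma K(I-B)\big)+\operatorname{tr}(FB).$$

The matrix $\Gamma K(I-B)$ has rank at most $k$ and norm at most $9\eta$. Also $|\operatorname{tr}(FB)|\le9\eta p$, $\operatorname{tr}(\Gamma S_0)=0$ and $|\operatorname{tr}(\hat AN)|\le p\eta$. Therefore

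$$|\operatorname{tr}(\Gamma X)-\operatorname{tr}N|\le(9k+10p)\,\eta.\tag{5}$$

This bound is deterministic, so $K$ may depend on the noise.

**Noise and initialization.** The next two lemmata supply the inputs to (5).

**Lemma 5.** *We always have $\|\mathcal T(R)\|\le3b\sqrt w$. With probability at least $1-\alpha$,*

$$\|E\|\le H,\qquad\|\mathcal T(\Xi)\|\le18\sigma\sqrt{w+u},\qquad|\operatorname{tr}\Xi|\le\sigma\sqrt{2Tu}.$$

**Lemma 6.** *If (3) holds, then $|\tau_0-\tau|\le2\|E\|/\lambda$.*

**Contraction.** Assume (3) and the event of Lemma 5. We show by induction that $|\tau_j-\tau|\le\Delta_j$. Lemma 6 gives the case $j=0$.

By (2), we have $X_j=K+\mathcal T(S)+N$, where

$$K=\mathcal T\big(Q^\top(L-L_j)\big),\qquad N=\mathcal T(\Xi)+(\tau-\tau_j)\mathcal T(R).$$

Lemma 5 and the induction hypothesis give $\|N\|\le\eta_j$. Moreover, $\operatorname{tr}N=\operatorname{tr}\Xi+(\tau-\tau_j)\lambda T$.

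Since $L_j$ is a best rank-$r$ approximation in spectral norm,

$$\|L-L_j\|\le2\|E+(\tau-\tau_j)D\|\le2\big(H+b\sqrt T\,\Delta_j\big).$$

Now $H\le e^\ell h$ and $\sqrt T\le\sqrt{\ell w}\le e^\ell\sqrt w$. Hence $\|K\|\le2e^{2\ell}\eta_j$. We may take $k=2r$, which gives $p\le2r\log(1+4e^{4\ell})\le12r\ell$. By (5),

$$|\tau_{j+1}-\tau|\le\frac{\sigma\sqrt{2Tu}+138\,r\ell\,\eta_j}{\lambda T}=\varepsilon+\frac{414\,r\ell b\sqrt w}{\lambda T}\,\Delta_j.$$

Since $w\le2T/\ell$, condition (3) bounds the coefficient of $\Delta_j$ by $414\sqrt2/1200<1/2$. This completes the induction.

Finally, $\Delta_j-2\varepsilon$ halves at each step, and $\Delta_0/\varepsilon\le T\sqrt n$. So the algorithm stops after $O(\log n)$ steps, with $|\hat\tau-\tau|\le3\varepsilon$. Substituting the definitions of $h$, $H$ and $w$ gives (4). ∎

Solving (P) with the objective and the norm constraints accurate to a constant factor changes only the constants in this proof.

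### B. Proof of Theorem 2

Suppose two regular models have effects that differ by $x$ and laws of $(M,D)$ within total variation $1/4$. Then $\mathcal R\ge x/2$. Otherwise, two disjoint events would have probabilities at least $3/4$ and $1/2$ under the same law.

We construct such pairs with $\sigma=2$ in (a) and (b), and with $\sigma=1$ in (c). Rescaling $(M,L,\tau,E)$ gives the general case.

**The construction.** Let $\gamma,\delta>0$ and $\beta=1+1/(\gamma r)$, and assume

$$8\beta\delta e^{2\gamma T}\le1.\tag{6}$$

Let $\theta_1,\dots,\theta_T\in\mathbb R^r$ be unit vectors, each orthogonal to its (up to) $\lfloor r/2\rfloor$ immediate predecessors. Starting from $V_0=I$, define

$$a_t=\sqrt\delta\,e^{\gamma t}\theta_t,\qquad g_t=\frac{V_{t-1}a_t}{\sqrt{1+a_t^\top V_{t-1}a_t}},\qquad f_t=\frac{\delta\,\theta_t}{\theta_t^\top g_t},$$

$$V_t^{-1}=V_{t-1}^{-1}+a_ta_t^\top+f_tf_t^\top.$$

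Note that $g_t^\top f_t=\delta$.

Let $\Lambda\in\mathbb R^{n\times r}$ and $\zeta_t,e_t\in\mathbb R^n$ have independent standard Gaussian entries, independent of $\theta$. Define a private signal and an untreated outcome by

$$x_t=\Lambda a_t+\zeta_t,\qquad y_t=-\Lambda f_t+e_t.$$

Let $P_t=\mathbb E[\Lambda\mid\theta,x_{\le t},y_{\le t}]$, and let

$$z_t=\frac{x_t-P_{t-1}a_t}{\sqrt{1+a_t^\top V_{t-1}a_t}}$$

be the standardized innovation of the signal.

**Lemma 7.** *Under (6), $\|f_t\|^2\le3\delta e^{-2\gamma t}$ and $\|I-V_t\|\le4\beta\delta e^{2\gamma t}$. Moreover,*

$$y_t=-\delta z_t-P_{t-1}f_t+\sqrt{\nu_t}\,\xi_t,\tag{7}$$

*where $\nu_t\in[1,2]$ depends only on $\theta_{\le t}$, and $z_1,\xi_1,\dots,z_T,\xi_T$ are i.i.d. $\mathcal N(0,I_n)$ and independent of $\theta$. The matrix $P_t$ is a function of $(\theta_{\le t},z_{\le t},\xi_{\le t})$. Given $\theta$, its rows are i.i.d. $\mathcal N(0,I-V_t)$.*

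We use two filtrations,

$$\mathcal F_t=\sigma(\Lambda,\theta,\zeta,e_{\le t}),\qquad\mathcal H_t=\sigma(z,\theta_{\le t},\xi_{\le t}),$$

where a symbol without a subscript stands for all $T$ rounds.

In each part, *Model 1* has effect $\delta$, confounder $L=-\Lambda[f_1,\dots,f_T]$, noise $(e_t)$ and filtration $(\mathcal F_t)$. Its outcomes are $m_t=y_t+\delta d_t$. The treatment $d_t$ will be a function of $z_t$, $P_{t-1}$ and $f_t$, so it is $\mathcal F_{t-1}$-measurable. *Model 0* has $\tau=0$ and $L=0$.

Regularity will follow from the next lemma.

**Lemma 8.** *Suppose that $(d_t)$ is adapted to a filtration $(\mathcal G_t)$, and that $d_t$ given $\mathcal G_{t-1}$ is Gaussian with covariance $I_n$. Then $\Pr(\lambda<\sqrt n/4)\le21/n$.*

In all cases below, $d_t$ equals $z_t$ plus a function of $(z_{<t},\xi_{<t})$, so Lemma 8 applies. The entries of each $d_t$ will be i.i.d. centered Gaussians of variance at most $5$, so $\Pr(b>4\sqrt n)\le Te^{-n/4}$. Thus all the models are regular for $n\ge n_0$.

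**Part (a).** Put $\bar\ell=\min(\ell_*,T/r)\ge1$, and choose

$$\gamma=\frac{\bar\ell}{4T},\qquad\delta=\frac r{100}\sqrt{\frac\gamma n}.$$

Then $\gamma r\le1$, so $\beta\le2/(\gamma r)$. Condition (6) holds because

$$8\beta\delta e^{2\gamma T}\le\frac{0.16}{\sqrt{\gamma n}}\sqrt{\frac{en}T}\le0.32\sqrt e<1.$$

Draw each $\theta_t$ uniformly from the unit sphere of its permitted subspace, which has dimension at least $r/2$. Let $d_t=z_t$. By (7), the outcomes of Model 1 are

$$m_t=-P_{t-1}f_t+\sqrt{\nu_t}\,\xi_t.\tag{8}$$

We show that these qualify as pure noise for the filtration $(\mathcal H_t)$.

A uniform unit vector $\vartheta$ in a $k$-dimensional subspace satisfies $\mathbb E\cosh\langle\phi,\vartheta\rangle\le\exp(\|\phi\|^2/(2k))$. Given $\mathcal H_{t-1}$, we have $f_t=\|f_t\|\theta_t$, and $\|f_t\|$ is an even function of $\theta_t$. By symmetry and Lemma 7,

$$\begin{aligned}\mathbb E\big[e^{\langle\phi,m_t\rangle}\mid\mathcal H_{t-1}\big]&\le e^{\|\phi\|^2}\,\mathbb E\Big[\cosh\big(\sqrt{3\delta}\,e^{-\gamma t}\langle P_{t-1}^\top\phi,\theta_t\rangle\big)\Bigm|\mathcal H_{t-1}\Big]\\&\le\exp\Big(\|\phi\|^2\big(1+3\delta e^{-2\gamma t}\|P_{t-1}\|^2/r\big)\Big).\end{aligned}$$

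Let $\Omega_t\in\mathcal H_{t-1}$ be the event $\|P_{t-1}\|^2\le36n\beta\delta e^{2\gamma t}$. An $n\times r$ standard Gaussian matrix has norm at most $3\sqrt n$ except with probability $e^{-n/2}$. So Lemma 7 gives $\Pr(\Omega_t^c)\le e^{-n/2}$. On $\Omega_t$,

$$3\delta e^{-2\gamma t}\|P_{t-1}\|^2/r\le\frac{216\,n\delta^2}{\gamma r^2}<1.$$

Hence the noise $m_t\mathbf 1_{\Omega_t}$ and the treatments $z_t$ define a Model 0 with filtration $(\mathcal H_t)$ and $\sigma=2$. Its data agree with those of Model 1 except with probability $Te^{-n/2}\le1/4$. Thus $\mathcal R\ge\delta/2$, which proves (a).

**Part (b).** Use the construction with rank one, $\theta_t=1$, $\gamma=1$ and $\delta=e^{-2T}/16$. Then $\beta=2$ and (6) holds. Choose

$$d_t=z_t+P_{t-1}f_t/\delta.$$

By Lemma 7, its entries have variance at most $1+24e^{-2}<5$.

By (7), $m_t=\sqrt{\nu_t}\,\xi_t$ with $\nu_t$ deterministic. This is Gaussian noise independent of $\mathcal H_{t-1}$, and $d_t$ is $\mathcal H_{t-1}$-measurable. So the same random pair $(M,D)$ is also a Model 0. Rescaling by $\sigma/2$ proves (b).

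**Part (c).** Use Model 1 of part (a) with rank one, so that the $\theta_t$ are independent signs and $\bar\ell=\min(\ell_*,T)$. Keep $\gamma=\bar\ell/(4T)$, but take

$$\delta=c_1\bar\ell^{1/4}/\sqrt{nT},\qquad c_1\le1/200.$$

This is no larger than the value in (a), so (6) holds. In Model 0, let $D$ and $E$ be independent standard Gaussian matrices. The next lemma completes the proof.

**Lemma 9.** *If $n\ge T^2$ and $c_1$ is a small enough absolute constant, these two laws of $(M,D)$ are within total variation $1/4$.* ∎

### C. Proof of Corollary 3

The lower bounds follow from Theorem 2(a) and (b).

For the upper bounds, take $\alpha=0.1$. In a regular model, with probability at least $0.8$, the conclusion of Theorem 1 holds together with $\lambda\ge\sqrt n/4$ and $b\le16\lambda$. On this event, (3) holds whenever $\ell\le T/(19200r)^2$.

For the first claim, take $\ell=\lceil\ell_*\rceil$. Then $u\le C\ell$ and $\ell u\le CT$. Also $\sqrt{n/T}\le e^{\ell/2}$, so $\ell e^{-\ell}\sqrt n/T\le\sqrt{\ell/T}$. Every term of (4) is therefore at most $C\sigma r\sqrt{\ell/(nT)}$.

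For the second claim, take $\ell=\lfloor T/(19200r)^2\rfloor$. The last term of (4) is at most $C\sigma e^{-\ell}$, and the others vanish as $n\to\infty$. ∎

## V. Applications: Randomized Policies and Dynamic Panels

**Randomized policies.** Suppose treatments lie in $[0,1]$. Given $L$ and the history before round $t$, let the entries of $d_t$ be independent with variance at least $v$. This covers any bandit rule for binary treatments whose assignment probabilities stay away from $0$ and $1$. The probabilities may be unknown and may depend on $L$.

Here $\rho_t\le b\le\sqrt n$, and the conditional mean of $\rho_t^2$ is at least $v(n-t+1)$. So the conditional means of the $\rho_t$ average to at least $v\sqrt n/2$. The Azuma–Hoeffding inequality gives $\lambda\ge v\sqrt n/4$ with probability at least $1-e^{-v^2T/8}$. The upper bounds of Corollary 3 follow, with constants depending on $v$.

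**Lagged outcomes.** The choice $d_t=m_{t-1}$ satisfies Definition 1, so Theorem 1 and its confidence interval apply directly. This answers the question raised in [10] for martingale noise and $T\le n$.

For a concrete rate, suppose the noise is i.i.d. $\mathcal N(0,\sigma^2)$ and $|\tau|\le\bar\tau<1$. Let $m_0$ be a fixed vector plus such noise, and let that vector and $L$ have entries bounded by $B_0\sigma$. Lemma 8 gives $\lambda\ge\sigma\sqrt n/4$ with probability $1-O(1/n)$. With the same probability, the recursion (1) gives $b\le(B_0+2)\sigma\sqrt n/(1-\bar\tau)$.

The autoregressive coefficient is therefore estimated with error $O(r\sqrt{\ell_*/(nT)})$ in the range of Corollary 3. The constants depend on $B_0$ and $\bar\tau$, and the factors may be arbitrarily weak.

## VI. Discussion

Treating feedback as a structured component in a known dictionary gives the minimax error for adaptive designs with low-rank confounding, with no condition on factor strength. In long panels the error exceeds the parametric rate by a factor $r\sqrt{\log(en/T)}$. In short panels an exponentially small ambiguity remains.

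The results assume a constant effect, $T\le n$, and known bounds $r$ and $\sigma$. The constants are large and have not been optimized. The lower bounds use real-valued treatments.

Two finer questions remain open. One of the two models in Theorem 2(a) has noise that is dependent across units. For i.i.d. Gaussian noise, fixed $r$ and $n\ge T^2$, we place the exponent of the logarithm only between $1/4$ and $1/2$. The dependence on $r$ of the exponent for short panels is also undetermined.

## Appendix: Proofs of Intermediate Results

### A. Proofs for the Upper Bound

*Proof of Lemma 4.* Let $G$ be the inverse of the lower triangular Cholesky factor of $I+KK^\top/\eta^2$. Then $G$ is lower triangular with positive diagonal, and

$$GG^\top+(GK)(GK)^\top/\eta^2=I.$$

So $\|G\|\le1$ and $\|GK\|\le\eta$. Since $\|G\|_F^2\le T$,

$$\|I-G\|_F^2\le2\sum_t(1-G_{tt})\le-2\sum_t\log G_{tt}=\log\det(I+KK^\top/\eta^2)\le p.$$

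Take $A=(I-G)^2$. It is lower triangular, and $\|A\|_*\le\|I-G\|_F^2\le p$. Conditions (C2) and (C3) follow from $I-A=(2I-G)G$.

For the last claim, let $J$ be the permutation matrix that reverses the coordinates. Let $A'$ be the certificate for $JK^\top J$, and set $B=JA'^\top J$. Then $B$ is lower triangular, $\|B\|_*=\|A'\|_*\le p$, and $\|K(I-B)\|=\|(I-A')JK^\top J\|\le3\eta$. ∎

*Proof of Lemma 5.* Call a random matrix $Y$ *$\varsigma$-sub-Gaussian* if $\mathbb E\exp\langle W,Y\rangle\le\exp(\varsigma^2\|W\|_F^2/2)$ for every fixed $W$. Successive conditioning shows that $E$ is $\sigma$-sub-Gaussian. The same holds for $\Xi$. Indeed,

$$\langle W,\Xi\rangle=\sum_t\Big\langle\sum_{s\le t}W_{st}q_s,\ e_t\Big\rangle,$$

and the inner sum is $\mathcal F_{t-1}$-measurable with squared norm at most $\sum_sW_{st}^2$. Taking $W$ proportional to $I$ bounds $|\operatorname{tr}\Xi|$ as claimed, with failure probability at most $\alpha/3$.

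Suppose $Y$ is $\varsigma$-sub-Gaussian with at most $k$ rows and $k$ columns. The two unit spheres have $1/4$-nets of size at most $9^k$, and $\|Y\|$ is at most twice the maximum of $x^\top Yy$ over these nets [21, Section 4.4]. Hence

$$\Pr\big(\|Y\|>6\varsigma\sqrt{k+u}\big)\le9^{2k}e^{-9(k+u)/2}\le e^{-2u}\le\frac{\alpha}{3\ell^2}.\tag{9}$$

With $k=n$, this gives $\|E\|\le H$ with failure probability at most $\alpha/3$.

Next, cut the rounds into at most $\ell$ consecutive intervals of length $w$, the last possibly shorter. In block $(i,i+j)$, $j\ge0$, the tilt multiplies the entries of an upper triangular matrix by at most $\kappa_j=e^{-\max(j-1,0)}$.

That block of $\mathcal T(\Xi)$ is therefore $\kappa_j\sigma$-sub-Gaussian. By (9) and a union bound, with failure probability at most $\alpha/3$, every such block has norm at most $6\kappa_j\sigma\sqrt{w+u}$. The corresponding block of $\mathcal T(R)$ has Frobenius norm at most $\kappa_jb\sqrt w$, since the columns of $R$ have norm at most $b$.

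The $j$-th block diagonal has norm equal to the largest norm of its blocks. Summing over $j$ and using $\sum_j\kappa_j<3$ gives both remaining bounds. ∎

*Proof of Lemma 6.* Since $\lambda\le b$, condition (3) implies $T\ge2r+1$. Let $s_*$ be the $(2r+1)$-th singular value of $D$. Then

$$\lambda T=\operatorname{tr}(Q^\top D)\le\|D\|_*\le\sqrt{2r}\,\|D\|_F+Ts_*\le b\sqrt{2rT}+Ts_*.$$

By (3), $s_*\ge\lambda/2$. Now

$$\Sigma^{-1}U^\top MV=\tau I+\Sigma^{-1}U^\top LV+\Sigma^{-1}U^\top EV.$$

The second term on the right has a kernel of dimension at least $r+1$ in $\mathbb R^{2r+1}$, and its quadratic form vanishes there. By the Courant–Fischer theorem, the middle eigenvalue of its symmetric part is zero. The third term has norm at most $\|E\|/s_*$. Weyl's inequality finishes the proof. ∎

### B. Proofs for the Lower Bounds

*Proof of Lemma 7.* Group the rounds backward from $t$ into runs of $\lfloor r/2\rfloor+1\ge r/2$. The $\theta_s$ within a run are orthonormal, so

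$$\Big\|\sum_{s\le t}e^{2\gamma s}\theta_s\theta_s^\top\Big\|\le e^{2\gamma t}\sum_{j\ge0}e^{-\gamma rj}\le\beta e^{2\gamma t}.\tag{10}$$

Assume inductively that $\|V_{t-1}^{-1}-I\|\le1/2$ and that the bound on $f_s$ holds for $s<t$. Then $v_t=\theta_t^\top V_{t-1}\theta_t$ lies in $[2/3,1]$. By (6), $\|a_t\|^2\le1/8$. Therefore

$$\|f_t\|^2=\frac{\delta^2}{\|a_t\|^2}\cdot\frac{1+\|a_t\|^2v_t}{v_t^2}\le3\delta e^{-2\gamma t}.$$

It follows that $a_sa_s^\top+f_sf_s^\top\preceq4\delta e^{2\gamma s}\theta_s\theta_s^\top$ for $s\le t$. By (10) and (6),

$$\|I-V_t\|\le\|V_t^{-1}-I\|\le4\beta\delta e^{2\gamma t}\le1/2.$$

This closes the induction.

Now condition on $\theta$. Each row of $\Lambda$ has a standard Gaussian prior and is observed through the linear measurements $x_1,y_1,x_2,y_2,\dots$ with unit noise, independently across rows. Its posterior covariance after round $t$ is $V_t$, so the rows of $P_t$ are i.i.d. $\mathcal N(0,I-V_t)$.

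The covariance of a row of $\Lambda$ with the corresponding entry of $z_t$ is $g_t$. So the posterior mean after seeing $x_t$ is $P_{t-1}+z_tg_t^\top$. At that point, the conditional mean of $y_t$ is

$$-(P_{t-1}+z_tg_t^\top)f_t=-P_{t-1}f_t-\delta z_t.$$

Its conditional covariance is $\nu_tI$, with $1\le\nu_t\le1+\|f_t\|^2\le2$. Defining $\xi_t$ as the standardized innovation of $y_t$ gives (7).

Standardized Gaussian innovations are i.i.d. standard Gaussian. Their law does not depend on $\theta$, so they are independent of $\theta$. Finally, $P_t$ is linear in $(z_{\le t},\xi_{\le t})$, with coefficients determined by $\theta_{\le t}$. ∎

*Proof of Lemma 8.* Given $\mathcal G_{t-1}$, we have $\rho_t=\|\Pi(\mu+z)\|$. Here $\mu$ is fixed, $z$ is standard Gaussian, and $\Pi$ is a fixed orthogonal projection of rank at least $n-t+1$.

By the symmetry of $z$ and the triangle inequality, the conditional mean of $\rho_t$ is at least $\mathbb E\|\Pi z\|\ge\sqrt{(n-t+1)/2}$. Since $T\le n$, these bounds average to at least $\frac23\sqrt{n/2}\ge0.47\sqrt n$.

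The conditional variance of $\rho_t$ is at most $1$ by the Gaussian Poincaré inequality. Chebyshev's inequality for the martingale part of $\lambda$ now gives $\Pr(\lambda<\sqrt n/4)\le1/(0.22^2\,nT)\le21/n$. ∎

*Proof of Lemma 9.* Given $\theta$, the rows of $[D\ M]$ in Model 1 are i.i.d. $\mathcal N(0,I+\Psi_\theta)$ in $\mathbb R^{2T}$. We compute $\Psi_\theta$ for one unit.

From $m_s=\delta z_s-\Lambda f_s+e_s$ and $\delta=f_sg_s$, we get

$$\operatorname{Cov}(m_s,\Lambda)=-f_s(1-g_s^2),\qquad\operatorname{Var}(m_s)=1+f_s^2(1-g_s^2).$$

For $s<t$, both $z_s$ and $m_s$ have the same covariance with $P_{t-1}$ as with $\Lambda$. So (8) gives

$$\operatorname{Cov}(z_s,m_t)=-g_sf_t\,\mathbf 1_{s<t}\quad\text{for all }s,t,$$

$$\operatorname{Cov}(m_s,m_t)=\mathbf 1_{s=t}+f_sf_t(1-g_s^2)\quad\text{for }s\le t.$$

In rank one, $f_t$ and $g_t$ are deterministic multiples of $\theta_t$, and $|g_t|\le\sqrt\delta e^{\gamma t}\le1$. Hence each entry of $\Psi_\theta$ that links rounds $s$ and $t$ equals $\theta_s\theta_t$ times a fixed number of size at most $3\delta e^{-\gamma|s-t|}$. For $s=t$, the size is at most $3\delta e^{-2\gamma t}$. Since $\gamma\le1/4$,

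$$\|\Psi_\theta\|\le C\delta/\gamma\le Cc_1,\qquad\|\Psi_\theta\|_F^2\le C\delta^2T/\gamma.$$

Let $\theta'$ be an independent copy of $\theta$, and put $Y=\Psi_\theta\Psi_{\theta'}$. For small $c_1$, Gaussian integration gives the $\chi^2$ divergence of Model 1 from Model 0:

$$1+\chi^2=\mathbb E\det(I-Y)^{-n/2}\le\mathbb E\exp\Big(\frac n2\operatorname{tr}Y+\frac n2\|Y\|_F^2\Big).$$

The inequality uses the power series of $-\log\det(I-Y)$ and $\|Y\|\le1/2$. The second term in the exponent is small, because

$$n\|Y\|_F^2\le Cn\delta^4T/\gamma^3\le Cc_1^4T^2/n\le Cc_1^4.$$

For the first term, write $\frac n2\operatorname{tr}Y=\omega^\top W\omega$, where the $\omega_t=\theta_t\theta'_t$ are independent signs and $W$ is a fixed matrix. The entry bounds above give

$$\operatorname{tr}W\le Cn\delta^2/\gamma\le Cc_1^2,\qquad\|W\|_F^2\le Cn^2\delta^4T/\gamma\le Cc_1^4.$$

The Hanson–Wright moment bound [21, Chapter 6] states that $\mathbb E\exp(\omega^\top W\omega)\le\exp(\operatorname{tr}W+C\|W\|_F^2)$ whenever $\|W\|\le c$. Thus $\chi^2\le Cc_1^2$. Total variation is at most $\frac12\sqrt{\chi^2}$, which is at most $1/4$ for small $c_1$. ∎
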